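# ASYMPTOTICALLY MINIMAX SHRINKAGE IN ESTIMATION OF MODEL DIMENSION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The dimension of a normal linear model with $K$ ordered regressors and known error variance is to be estimated from $n$ observations. The true mean is assumed to lie at squared distance at least $\delta n$ from every smaller model. For $p\ge1$, the minimax risk under $p$th power loss is found asymptotically, with its exact constant, whenever $K$ or $\delta n$ tends to infinity. If $\sqrt{\delta n}-\sqrt{2\log K}\to\infty$, it is attained by an integer-valued shrinkage estimator that uses $\delta$. For fixed $\delta$ and $K\ge 2$, every function of the minimizer of a penalized residual sum of squares, with nonrandom penalty, has exponentially larger maximum risk. This includes AIC, BIC, and the shrinkage estimator of Loh and Zheng. A version that does not use $\delta$ is also studied.

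## 1. INTRODUCTION

Let the observations satisfy

$$y_i=x_{i1}\beta_1+\cdots+x_{iK}\beta_K+\varepsilon_i,\qquad \beta_{k_0+1}=\cdots=\beta_K=0,\qquad i=1,\dots,n,$$

with independent standard normal errors. We wish to estimate the dimension $k_0\in\{0,\dots,K\}$. Write $f=Ey$, and let $\Pi_k$ be the projection onto the first $k$ columns of the design matrix. We use throughout the design conditions of Loh and Zheng [9].

C1. $1\le K<n$, and the design matrix has rank $K$.

C2. $f'(I-\Pi_k)f\ge\delta n$ for all $k<k_0$.

Here $\delta>0$ may depend on $n$ unless it is said to be fixed.

The final prediction error (FPE) estimator $\tilde k$ minimizes $\mathrm{RSS}(k)+\lambda k$, where $\mathrm{RSS}(k)=y'(I-\Pi_k)y$. For fixed $\delta$, $k_0$, and $\lambda>1$, its limit law as $K\to\infty$ has mean $k_0+c$, where $c=\sum_{j\ge1}P(\chi^2_j>\lambda j)$ (see [9, 12]). Loh and Zheng proposed $\hat k=\lfloor\tilde k^2/(\tilde k+c)\rfloor+1$. Their main result [9, Theorems 4 and 5] is that, for $k_0\ge1$, the limit of $\hat k$ has no larger bias than that of $\tilde k$, and no larger central absolute moment of any order $p\ge1$. The limiting bias remains positive, and the two limits coincide if $c\le1$.

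Penalties that grow suitably with $n$ give consistent estimators [10, 13], and the rates of their error probabilities have been studied [11]. Anderson [3] showed that backward testing is optimal among symmetric procedures with prescribed overfitting probabilities. Error exponents for order estimation are treated in [5], and minimax exponents for Gaussian mixtures are bounded in [6]. Sharp minimax results are known for the related problem of recovering a sparse support [1, 4]. These works do not determine how small the mean-squared error of an estimator of $k_0$ can be. Our goal is to answer this question.

Orthonormalize the columns of the design matrix in their given order, and let $z_i$ and $\theta_i$ be the resulting coordinates of $y$ and $f$. Then $z_1,\dots,z_K$ are independent $N(\theta_i,1)$ variables, and $\mathrm{RSS}(k)-\mathrm{RSS}(K)=\sum_{i>k}z_i^2$. The residual vector is independent of $z$, and its law is free of $\theta$. Put $a=\sqrt{\delta n}$. Condition C2 says that $\theta$ lies in

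$$\Theta(a)=\{0\}\cup\{\theta:\text{the last nonzero coordinate of $\theta$ has modulus at least $a$}\},$$

where $k_0$ is the index of that coordinate, or $0$ if $\theta=0$. For fixed $p\ge1$ define

$$R_p=\inf_T\sup_{\theta\in\Theta(a)}E|T-k_0|^p,$$

the infimum being over all integer-valued estimators.

Theorems 3 and 4 determine $R_p$ up to a factor $1+o(1)$ whenever $\max(a,K)\to\infty$. In particular, if $\delta$ is fixed and $K\to\infty$, then

$$R_2\sim\frac12\sqrt{\frac{\pi}{\rho}}\;K^{5/2}(\delta n)^{-1/2}e^{-\delta n/8},\tag{1}$$

where $\rho\in[4,5]$ is determined by a nonlinear integral equation. The shrinkage estimator of §2, which uses $\delta$, attains (1). Its bias and variance are therefore exponentially small, uniformly over $\Theta(a)$. In §4 we show that neither penalized criteria nor backward testing can attain (1), and we treat unknown $\delta$.

We write $\varphi$ and $\bar\Phi$ for the standard normal density and upper tail, $e_j$ for the $j$th unit vector, and $\langle x\rangle$ for the integer nearest to $x$, with ties rounded down. The maximum of an empty set of indices is $0$.

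## 2. SHRINKAGE ESTIMATOR

We begin with a conservative estimate $J$ of $k_0$. Each index $i>J$ is then shrunk toward $J$ by an amount depending on $|z_i|$, and the largest result is reported. The advantage of intermediate values under squared error is familiar for an integer normal mean [8]. The factor $\pi/4$ that arises below also occurs in estimating a discrete signal in Gaussian noise [2]. The main task here is to balance the errors at all $K+1$ dimensions.

Assume in this section that $a^2>2\log K$, and put

$$t=\frac a2+\frac{\log K}{a},\qquad b=a-t,\qquad s=\frac ta,\qquad\gamma=\frac{s}{1-s},\qquad\nu=p(1+\gamma).\tag{2}$$

The cutoff $t$ is essentially that of [4]. We have $1/2\le s<1$, $1+\gamma=1/(1-s)$, and $K\varphi(t)=\varphi(b)$. Let

$$\alpha=2\varphi(t)/t,\qquad\omega=\varphi(b)/b,$$

so that $K\alpha=2\omega/\gamma\le2\omega$. Integrating the inequality $\varphi(x+v)\le\varphi(x)e^{-xv}$ gives $\bar\Phi(x+v)\le\varphi(x)e^{-xv}/x$ for $x>0$ and all real $v$. Hence, for all real $u$,

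$$\begin{aligned}P(|z_i|>t+u/a)&\le\alpha e^{-su}&&\text{if }\theta_i=0,\\ P(|z_i|\le t+u/a)&\le\omega e^{(1-s)u}&&\text{if }|\theta_i|\ge a.\end{aligned}\tag{3}$$

Further define $\Delta_m=m^p-(m-1)^p$ and

$$D_d=\sum_{m=1}^d\Delta_m^{1-s}\Delta_{d+1-m}^s,\qquad\kappa=p\int_0^1x^{(p-1)(1-s)}(1-x)^{(p-1)s}\,dx.$$

The number $Y_j$ in the following lemma will be the share of the risk allotted to underfitting when $k_0=j$.

**Lemma 1.** *The sequence $D_d$ is nondecreasing, and*

$$\kappa d^p\le D_d\le\min\{d^p,\kappa(d+2)^p\}.\tag{4}$$

*There is a unique $\mu>0$ for which the recursion*

$$Y_K=1,\qquad Y_j=1-\mu\sum_{i=j+1}^KD_{i-j}^{1+\gamma}Y_i^{-\gamma}\tag{5}$$

*gives $Y_1,\dots,Y_K>0$ and $Y_0=0$. The resulting sequence is increasing and concave, and*

$$j/K\le Y_j\le1,\qquad1\le\mu K^{\nu+1}\le(\nu+1)\kappa^{-1-\gamma}.\tag{6}$$

*Proof.* Since $\Delta_m$ is nondecreasing, so is $D_d$. Hölder's inequality gives $D_d\le d^p$ and

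$$\Delta_m^{1-s}\Delta_{d+1-m}^s\ge p\int_{m-1}^mx^{(p-1)(1-s)}(d-x)^{(p-1)s}\,dx.$$

Because $\Delta_m\le pm^{p-1}$, the left side is at most $p\int_m^{m+1}x^{(p-1)(1-s)}(d+2-x)^{(p-1)s}\,dx$. Summing over $m$ proves (4).

Put $c_0=0$, $c_d=D_d^{1+\gamma}$, and $v_m=Y_{K-m}$. Then $v_0=1$ and $v_m=1-\mu\sum_{d=1}^mc_dv_{m-d}^{-\gamma}$. The function $v_1=1-\mu$ vanishes at $\mu_1=1$. Suppose that $v_1,\dots,v_{m-1}$ are positive, continuous, and decreasing in $\mu\in[0,\mu_{m-1})$, and that $v_{m-1}\to0$ at the right endpoint. Then $v_m$ decreases strictly and continuously from $1$ to $-\infty$ on this interval, so it has exactly one zero $\mu_m$ there. By induction, $\mu=\mu_K$ is the unique value with the required property.

For this $\mu$,

$$v_{m-1}-v_m=\mu\sum_{d=1}^m(c_d-c_{d-1})v_{m-d}^{-\gamma}.$$

The right side is positive, so $v_m$ decreases in $m$. It follows in turn that the right side is nondecreasing in $m$. Thus $Y_j$ is increasing and concave, which gives $j/K\le Y_j\le1$. Finally $1/\mu=\sum_{i=1}^Kc_iY_i^{-\gamma}$, and the $i$th term lies between $\kappa^{1+\gamma}i^\nu$ and $i^\nu(K/i)^\gamma\le K^\nu$. This proves (6). $\square$

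For $0\le j<i\le K$ let

$$w_{ji}=\gamma\mu(D_{i-j}/Y_i)^{1+\gamma},\qquad\ell_{ji}=\tfrac12w_{ji}\exp(a|z_i|-a^2/2).$$

Let $G_{ji}$ be the smallest integer $k\in[j,i]$ that minimizes $(k-j)^p+\ell_{ji}(i-k)^p$. When $p=2$,

$$G_{ji}=\Big\langle j+\frac{\ell_{ji}}{1+\ell_{ji}}(i-j)\Big\rangle.$$

The proposed estimator is

$$\check k=\max\{J,G_{J,J+1},\dots,G_{J,K}\},\qquad J=\max\{i:|z_i|>t+b/2\}.$$

Its risk will be expressed in terms of

$$r=\omega\{2/(\gamma K\mu)\}^{1-s}.\tag{7}$$

By (6),

$$\kappa\Big\{\frac{2}{\gamma(\nu+1)}\Big\}^{1-s}\le\frac{r}{K^p\omega}\le\Big(\frac2\gamma\Big)^{1-s}.\tag{8}$$

Both bounds are positive and continuous in $s\in[1/2,1)$, and both tend to $1$ as $s\to1$. Hence $r/(K^p\omega)$ lies between positive constants that depend only on $p$.

For $d=i-j$ and $1\le m\le d$, set

$$u_{jim}=\log\frac{2\Delta_m}{Kw_{ji}\Delta_{d+1-m}},\qquad x_{jim}=\alpha\Delta_me^{-su_{jim}}.$$

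The next lemma is used for both the upper and the lower bound.

**Lemma 2.** *We have $G_{ji}\ge j+m$ if and only if $|z_i|>t+u_{jim}/a$. Moreover,*

$$\sum_{m=1}^d\omega\Delta_{d+1-m}e^{(1-s)u_{jim}}=rY_i,\tag{9}$$

$$\sum_{i>j}\sum_{m=1}^{i-j}x_{jim}=\frac r\gamma\sum_{i>j}w_{ji}Y_i=r(1-Y_j).\tag{10}$$

*Proof.* The increments $\Delta_m-\ell_{ji}\Delta_{d+1-m}$ of the function being minimized are nondecreasing in $m$. So $G_{ji}\ge j+m$ exactly when the $m$th increment is negative. Since $\ell_{ji}=(Kw_{ji}/2)e^{a(|z_i|-t)}$, the first assertion follows.

The definitions give $(Kw_{ji}/2)^{1-s}=\omega D_d/(rY_i)$. The sum in (9) therefore equals $\omega D_d(Kw_{ji}/2)^{s-1}=rY_i$. Similarly,

$$\sum_mx_{jim}=\alpha D_d(Kw_{ji}/2)^s=rw_{ji}Y_i/\gamma.$$

The last equality in (10) is (5). $\square$

We now bound the risk in finite samples.

**Theorem 1.** *Let $p\ge1$ and $a^2>2\log K$. There is a constant $C_p$, depending only on $p$, such that*

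$$\sup_{\theta\in\Theta(a)}E|\check k-k_0|^p\le r\,(1+C_pe^{-b^2/8}).$$

*Proof.* Write $k=k_0$ and $J_l=\max\{i\le l:|z_i|>t+b/2\}$.

Suppose first that $k\ge1$. On the event $\check k<k$ we have $J=J_{k-1}$ and $\check k\ge G_{J_{k-1},k}$. For each $j<k$, with $d=k-j$, Lemma 2 and (3) give

$$E(k-G_{jk})^p=\sum_{m=1}^d\Delta_{d+1-m}P(G_{jk}<j+m)\le rY_k.$$

As $J_{k-1}$ is independent of $z_k$, we obtain $E(k-\check k)_+^p\le rY_k$. This also holds for $k=0$.

On the event $J\le k$ we have $J=J_k$ and

$$(\check k-k)_+^p\le\sum_{i>k}(G_{J_k,i}-J_k)^p.$$

The variables $z_i$, $i>k$, have mean zero and are independent of $J_k$. By (3) and (10), the conditional mean of the sum given $J_k=j$ is at most $r(1-Y_j)$. Also $P(J_k<k)\le\bar\Phi(b/2)$. The mean of the sum is thus at most $r(1-Y_k)+r\bar\Phi(b/2)$.

Finally, $P(J>k)\le K\alpha e^{-tb/2}\le2\omega e^{-b^2/2}$ by (3), and the loss never exceeds $K^p$. Altogether,

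$$E|\check k-k|^p\le r+r\bar\Phi(b/2)+2K^p\omega e^{-b^2/2}.$$

The result follows from (8). $\square$

The next theorem evaluates $r$ for large $K$. The case $s\to1$ is already covered by (8).

**Theorem 2.** *Suppose that $K\to\infty$ and $s\to s_0<1$. Let $\gamma_0$ and $\nu_0$ be the limits of $\gamma$ and $\nu$. There is a unique $\rho=\rho(p,s_0)>0$ for which*

$$F(x)=\rho\int_0^x(x-v)^{\nu_0}\{1-F(v)\}^{-\gamma_0}\,dv,\qquad0\le x<1,\tag{11}$$

*has a continuous solution with $F<1$ and $F(1-)=1$. It satisfies $\nu_0-\gamma_0+1\le\rho\le\nu_0+1$, and*

$$r\sim\kappa\{2/(\gamma\rho)\}^{1-s}K^p\omega.$$

*Proof.* Put $\rho_K=\mu K^{\nu+1}\kappa^{1+\gamma}$, so that $r=\kappa\{2/(\gamma\rho_K)\}^{1-s}K^p\omega$. By (6), $\rho_K$ is bounded away from $0$ and $\infty$. Let $F_K$ interpolate linearly the values $F_K(m/K)=1-Y_{K-m}$. It is convex and nondecreasing, with $0\le F_K(x)\le x$. Every subsequence therefore has a further subsequence on which $\rho_K$ tends to some $\rho>0$ and $F_K$ tends to some $F$, locally uniformly on $[0,1)$.

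Recursion (5) reads

$$F_K(m/K)=\frac{\rho_K}K\sum_{l=0}^{m-1}\Big(\frac{D_{m-l}}{\kappa K^p}\Big)^{1+\gamma}\{1-F_K(l/K)\}^{-\gamma}.$$

By (4), the first factor of the summand is $\{(m-l)/K\}^{\nu_0}+o(1)$, uniformly in $l$ and $m$. The whole summand is at most $\kappa^{-1-\gamma}(1-l/K)^{\nu-\gamma}\le\kappa^{-1-\gamma}$. Bounded convergence gives (11) and, on taking $m=K$,

$$1=\rho\int_0^1(1-v)^{\nu_0}\{1-F(v)\}^{-\gamma_0}\,dv.$$

Letting $x\uparrow1$ in (11) now shows that $F(1-)=1$. The bounds on $\rho$ follow from the last display and $0\le F(v)\le v$.

For uniqueness, take any pair $(\rho,F)$ as in the statement and put $\xi=\rho^{1/(\nu_0+1)}$. The function $F(x/\xi)$ solves the integral equation with coefficient $1$ on $[0,\xi)$, stays below $1$, and tends to $1$ at $\xi$. By Gronwall's inequality, two such solutions agree on their common domain. Hence they have the same $\xi$. Thus $\rho$ is unique, and $\rho_K\to\rho$ along the whole sequence. $\square$

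When $p=2$ and $s_0=1/2$, we have $\kappa\to\pi/4$ and $4\le\rho\le5$. This is the $\rho$ of (1). A power-series evaluation, not used in any proof, gives $\rho\approx4.98$.

## 3. MINIMAX RISK

The following lemma is needed for the next two theorems. Its proof is the usual truncation argument of sparse signal detection (see [7]). We define $t$ and $b$ by (2) even when $b\le0$.

Fix $0<\eta<1/2$. Let $I$ consist of the $N=\lceil\eta K\rceil$ largest indices, all of which exceed $(1-\eta)K$. Let $P_0$ be the law of the data at $\theta=0$, and let $Q$ be the average of the laws at $\theta=ae_i$, $i\in I$. Then

$$\bar L=\frac{dQ}{dP_0}=\frac1N\sum_{i\in I}e^{az_i-a^2/2}.$$

**Lemma 3.** *If $a\to\infty$ and $b$ is bounded below, then $\bar L-\bar\Phi(b)\to0$ in $P_0$-probability.*

*Proof.* We have $P_0(\max_iz_i>t)\le\varphi(b)/t\to0$. The variable $e^{az_i-a^2/2}\mathbf 1(z_i\le t)$ has mean $\bar\Phi(b)$ and second moment $e^{a^2}\bar\Phi(a+b)\le K\varphi(b)/(a+b)$. The average of $N$ such variables thus has variance at most $\varphi(b)/\{\eta(a+b)\}\to0$. $\square$

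We can now prove the main result. It allows $K$ to be bounded or unbounded.

**Theorem 3.** *Let $p\ge1$ be fixed, and suppose that $a-\sqrt{2\log K}\to\infty$. Then*

$$R_p\sim\sup_{\theta\in\Theta(a)}E|\check k-k_0|^p\sim r.$$

*If also $K\to\infty$, the same holds when the infimum defining $R_p$ is taken over all real-valued estimators.*

*Proof.* Since $b\ge(a-\sqrt{2\log K})/2\to\infty$, Theorem 1 gives the upper bound. For the lower bound we may pass to a subsequence on which $s\to s_0$. There are two cases.

*Case 1. $s_0<1$.* Below, $C$ denotes constants depending only on $p$ and $s_0$. Fix $0<\eta<1/2$, and put $\Lambda(x)=|x|^p\mathbf 1(|x|\ge\eta K)$. We show that every integer-valued $T$ satisfies

$$\sup_{\theta\in\Theta(a)}E\Lambda(T-k_0)\ge r\{1-C\eta-o(1)\}.\tag{12}$$

This suffices for both assertions. Indeed, $\eta$ is arbitrary, and if $K\to\infty$ then $\Lambda(\langle T\rangle-k_0)\le(1+o(1))|T-k_0|^p$ uniformly in real $T$.

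By Lemma 1, $\kappa d^p\le D_d/Y_i\le K^p$ for $d=i-j$. Together with (6), this gives

$$C^{-1}(d/K)^\nu\le Kw_{ji}\le C.\tag{13}$$

Call $(j,i,m)$ *regular* if $m\ge\eta K$ and $d+1-m\ge\eta K$. Let $\sum'$ denote a sum restricted to regular triples. By (13) and $m^{p-1}\le\Delta_m\le pm^{p-1}$, the numbers $u_{jim}$ are uniformly bounded over regular triples, for fixed $\eta$.

For all triples, (8) and (13) give $x_{jim}\le C\alpha K^{p-1}\le CrK^{-2}$. For given $j$, at most $2\eta K^2$ triples fail to be regular. Therefore (10) yields

$$r(1-Y_j-C\eta)\le{\sum_{i,m}}'x_{jim}\le r.\tag{14}$$

We next construct a prior. For $S\subset\{1,\dots,K\}$, let $P_S$ be the law of the data when $\theta_l=\pm a$, with independent fair signs, for $l\in S$, and $\theta_l=0$ otherwise. Under $P_S$ we have $k_0=\max S$. Define weights by

$$W(\emptyset)=1,\qquad W(S\cup\{i\})=W(S)w_{ji}\quad\text{for }i>j=\max S.$$

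Put $Z=\sum_SW(S)\ge1$ and $\pi_j=\sum_{\max S=j}W(S)$. By (13), $W(S)\le(C/K)^{|S|}$, and so

$$\sum_S(2+|S|)W(S)\le C.\tag{15}$$

For $i\ge1$ we have $\pi_i=\sum_{j<i}\pi_jw_{ji}$. Since $Y_0=0$, (10) gives $\sum_i\pi_iY_i=\gamma\sum_j\pi_j(1-Y_j)$. Equivalently,

$$\sum_j\pi_j(1-Y_j)=(1-s)Z.\tag{16}$$

Let $M=\sqrt b$ and $U_l=a(|z_l|-t)$. For $i>j=\max S$, define the event

$$A_{S,i}=\{U_l>M\text{ for }l\in S;\ \ |U_i|<M;\ \ U_l\le-M\text{ for }l\notin S\cup\{i\}\}.$$

These events are disjoint. By (3), the conditions on the coordinates other than $i$ have $P_S$-probability at least $1-(2+|S|)\epsilon$, where $\epsilon=\omega e^M\to0$.

The density of $P_{S\cup\{i\}}$ with respect to $P_S$ is

$$L_i=e^{-a^2/2}\cosh(az_i)\ge\tfrac12Ke^{U_i}.$$

In the Bayes risk, retain on $A_{S,i}$ only the contributions of $S$ and $S\cup\{i\}$. With $j=\max S$, this gives

$$Z\sup_\theta E\Lambda(T-k_0)\ge\sum_SW(S)\sum_{i>j}E_S\big[\Lambda(T-j)+w_{ji}L_i\Lambda(T-i);\,A_{S,i}\big].\tag{17}$$

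Because $T$ is an integer,

$$\Lambda(T-j)\ge{\sum_m}'\Delta_m\mathbf 1(T\ge j+m),\qquad\Lambda(T-i)\ge{\sum_m}'\Delta_{d+1-m}\mathbf 1(T<j+m).$$

The integrand in (17) is therefore at least $\sum_m'\Delta_m\min\{1,e^{U_i-u_{jim}}\}$, which depends only on $z_i$.

Under $P_S$, the density of $U_i$ on $(-M,M)$ is $s\alpha\exp\{-su-u^2/(2a^2)\}$. Also $M\to\infty$, $M/a\to0$, and

$$\int_{-\infty}^\infty\min(1,e^{u-v})e^{-su}\,du=\frac{e^{-sv}}{s(1-s)}.$$

Hence, uniformly over regular triples,

$$E_S\big[\Delta_m\min\{1,e^{U_i-u_{jim}}\};\,|U_i|<M\big]=\frac{1+o(1)}{1-s}\,x_{jim}.$$

The coordinates are independent under $P_S$. By (14), the right side of (17) is thus at least

$$\frac{(1-o(1))\,r}{1-s}\sum_SW(S)\{1-Y_{\max S}-C\eta-(2+|S|)\epsilon\}.$$

Now (15) and (16) give (12).

*Case 2. $s_0=1$.* Here $K\to\infty$, $b/a\to0$, and $r\sim K^p\omega$ by (8). Let $T$ be any real-valued estimator, with maximum risk $V$. We may assume $V\le2K^p\omega$. Then $P_0(T>\eta K)\le2\eta^{-p}\omega$. For fixed $0<\epsilon<1$,

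$$Q(T\le\eta K)\ge Q(\bar L\le\epsilon)-\epsilon P_0(T>\eta K).$$

At $\theta=ae_i$, the term $N^{-1}e^{az_i-a^2/2}$ of $\bar L$ is at most $\epsilon/2$ with probability at least

$$\bar\Phi\big(b+a^{-1}\log\{2/(\eta\epsilon)\}\big)\sim\omega.$$

The sum of the other terms is independent of it and, by Lemma 3, is at most $\epsilon/2$ with probability tending to one. Consequently,

$$V\ge(1-2\eta)^pK^p\,Q(T\le\eta K)\ge(1-2\eta)^pK^p\omega\{1-2\epsilon\eta^{-p}-o(1)\}.$$

Let $\epsilon\to0$ and then $\eta\to0$. $\square$

The next theorem treats weaker signals. The boundary $\sqrt{2\log K}$ and the role of $\bar\Phi(x)$ are familiar from detection and multiple testing [1, 7]. Every sequence with $\max(a,K)\to\infty$ has a subsequence covered by Theorem 3 or by Theorem 4.

**Theorem 4.** *Let $p\ge1$ be fixed. If $K\to\infty$ and $a-\sqrt{2\log K}\to x\in[-\infty,\infty)$, then*

$$K^{-p}R_p\to\{1+\bar\Phi(x)^{-1/p}\}^{-p}.$$

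*The same limit holds for real-valued estimators.*

*Proof.* First let $x$ be finite, so that $b\to x$. Put $q=\bar\Phi(x)$ and $h=(1+q^{-1/p})^{-1}$. Then $q(1-h)^p=h^p$.

For the upper bound, take the larger of $\lfloor hK\rfloor$ and $\max\{i:|z_i|>t\}$. The event that $|z_i|>t$ for some $i>k_0$ has probability at most $2\varphi(b)/t$, so it contributes $o(K^p)$. Off this event, the loss is at most $(hK)^p$ if $k_0\le\lfloor hK\rfloor$. For larger $k_0$ it is at most $(K-\lfloor hK\rfloor)^p\mathbf 1(|z_{k_0}|\le t)$. The maximum risk is thus at most $\{h^p+o(1)\}K^p$.

For the lower bound, let the real-valued estimator $T$ have maximum risk $V$. Fix $0<\epsilon<q$ and put $B=\{\bar L\ge q-\epsilon\}$. Then $E_0|T|^p\le V$ and

$$(q-\epsilon)E_0\big[\{(1-\eta)K-T\}_+^p;B\big]\le E_Q\{(1-\eta)K-T\}_+^p\le V.$$

Minkowski's inequality gives

$$(1-\eta)KP_0(B)^{1/p}\le V^{1/p}\{1+(q-\epsilon)^{-1/p}\}.$$

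By Lemma 3, $P_0(B)\to1$. Now let $\epsilon,\eta\to0$.

If $x=-\infty$, the constant estimator $\lfloor K/2\rfloor$ gives the upper bound. The lower bound follows from the finite case, because $\Theta(a)$ grows as $a$ decreases. $\square$

For example, let $a=\tau\sqrt{2\log K}$ with $\tau>0$ fixed and $K\to\infty$. Then $b=\frac12(\tau-\tau^{-1})\sqrt{2\log K}$. The two theorems and (8) show that $R_p\to0$ if and only if $\tau\ge\sqrt p+\sqrt{p+1}$.

We return to bias and variance for fixed $\delta$, as in [9]. Suprema are over $\Theta(a)$.

**Corollary 1.** *Let $\delta$ be fixed and $K\to\infty$, and construct $\check k$ with $p=2$. Then (1) holds with $\rho=\rho(2,1/2)$, and*

$$\sup\operatorname{Var}(\check k)\sim R_2,\qquad\sup|E\check k-k_0|\le(1+o(1))R_2.$$

*Every estimator whose squared bias is uniformly $o(R_2)$ has maximum variance at least $(1-o(1))R_2$. Every estimator with values in $[0,K]$ has maximum absolute bias at least $K\bar\Phi(a/2)$, so the exponent $\delta/8$ for the bias is best possible among such estimators.*

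*Proof.* Since $K<n$, we have $s\to1/2$ and $(\log K)/a\to0$. Hence $\omega\sim2\sqrt K\varphi(a/2)/a$. Theorems 2 and 3 give

$$R_2\sim\frac\pi4\sqrt{2/\rho}\;K^2\omega,\tag{18}$$

which is (1). As $\check k$ is an integer, $|E\check k-k_0|\le E(\check k-k_0)^2$. Its squared bias is therefore $O(R_2^2)=o(R_2)$, and both statements about variances follow from Theorem 3.

If $0\le T\le K$, regard $T/K$ as a randomized test of $\theta=0$ against $\theta=ae_K$. Its error probabilities are the two absolute biases divided by $K$. By the Neyman–Pearson lemma, their sum is at least $2\bar\Phi(a/2)$. $\square$

## 4. OTHER ESTIMATORS

**4.1. Penalized criteria and their corrections.** Let $h$ be any nonrandom real function on $\{0,\dots,K\}$, and let $\tilde k_h$ minimize $\mathrm{RSS}(k)+h(k)$. The estimators $g(\tilde k_h)$ include AIC, BIC, and $\hat k$. In the next theorem, $g$ and $h$ may depend on $n$, $K$, and $\delta$.

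**Theorem 5.** *For all nonrandom real functions $g$ and $h$, all $a>0$, and all $p\ge1$,*

$$\sup_{\theta\in\Theta(a)}E|g(\tilde k_h)-k_0|^p\ge2^{-p}\,\bar\Phi\Big(3+\frac a{1+\sqrt K}\Big).$$

*Proof.* Put $v=a/(1+\sqrt K)$. By rounding $g$, it suffices to prove that $\sup P(g(\tilde k_h)\ne k_0)\ge\bar\Phi(v+3)$ for integer-valued $g$.

We may assume that this supremum is less than $1$. Then $g$ takes each of the values $0,\dots,K$, so it is a permutation. At $\theta=\tau e_j$ we have $P(\tilde k_h\ge j)\to1$ as $\tau\to\infty$. Hence $g^{-1}(j)\ge j$ for every $j$, and $g$ is the identity.

If $h(K)-h(0)\le K(v+3)^2$, then $h(j)-h(j-1)\le(v+3)^2$ for some $j$. When $k_0=j-1$, an error occurs whenever $|z_j|>v+3$. This gives the bound.

Otherwise take $\theta=ae_K$. An error occurs whenever

$$\|z\|\le\sqrt K(v+3)=a-v+3\sqrt K.$$

This holds if $\sum_{i<K}z_i^2\le2K$ and $|z_K-(a-v)|\le1$. These two events are independent, with probabilities at least $1/2$ and $2\varphi(v+1)$. Finally, $\varphi(v+1)\ge\bar\Phi(v+3)$. $\square$

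For fixed $\delta$ and $K\ge2$, the exponential rate of decay in $n$ of this maximum risk is at most $\delta/\{2(1+\sqrt2)^2\}$. This is less than the rate $\delta/8$ attained by $\check k$. If $K\to\infty$, the rate is zero.

**4.2. Backward testing.** With known variance, the procedures of [3] have the form $T=\max\{i:|z_i|>t_i\}$. No choice of cutoffs attains the constant in (1).

**Theorem 6.** *Let $\delta$ be fixed and $K\to\infty$. For any nonrandom cutoffs, the maximum mean-squared error $V$ of $T$ over $\Theta(a)$ satisfies*

$$\liminf\frac V{R_2}\ge\frac4\pi\sqrt{\frac{\rho(2,1/2)}5}>1.13.$$

*Proof.* We may assume $R_2\le V\le2R_2$. Then $V\to0$, and $V$ has exact order $K^2\omega$. Let $q_i=P_0(|z_i|>t_i)$, and let $q_i'=P(|z_i|\le t_i)$ when $\theta_i=a$. We have $\prod_i(1-q_i)=P_0(T=0)\ge1-V$. The risks at $0$ and at $ae_i$ therefore give

$$V\ge(1-V)\sum_ii^2q_i,\qquad V\ge(1-V)i^2q_i'.\tag{19}$$

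Fix $0<\eta<1$. For $i\ge\eta K$, define $u_i$ by $\omega e^{(1-s)u_i}=(1+\eta)V/i^2$. These numbers are uniformly bounded. At $\theta_i=0$ and $\theta_i=a$, the bounds (3) are asymptotic equalities, uniformly for bounded $u$. The second inequality in (19) thus forces $t_i\le t+u_i/a$ for all $i\ge\eta K$ when $n$ is large. Since $s\to1/2$,

$$q_i\ge(1-o(1))\alpha e^{-su_i}=(1-o(1))\frac{\alpha\omega i^2}{(1+\eta)V}.$$

Insert this in the first inequality of (19), use $K\alpha\sim2\omega$, and let $\eta\to0$. We obtain $V\ge(1-o(1))\sqrt{2/5}\,K^2\omega$. The assertion follows from (18) and $\rho\ge4$. $\square$

**4.3. Unknown separation.** Some knowledge of $\delta$ is necessary for an exponential rate. If $E_0T^2\le e^{-\tau n}$ and $\delta<2\tau$, with $\tau$ and $\delta$ fixed, the Neyman–Pearson lemma shows that $P(|T|\ge1/2)\to0$ at $\theta=ae_1$. This obstruction is well known in order estimation [5, 6].

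The moment comparison of [9] can nevertheless be strengthened without knowing $\delta$. Let $\tilde k$ have penalty $\lambda_n$, where $1<\lambda_n=o(n)$. Let $\check k^0$ be the estimator of §2, computed with $p=2$ and with $a^2$ replaced by

$$a_n^2=\{n(\lambda_n+\log n)\}^{1/2}.$$

It is defined for all large $n$.

**Theorem 7.** *Suppose C1 and C2 hold with $\delta$ and $k_0$ fixed and $k_0<K$. Then, for every $q\ge1$, as $n\to\infty$,*

$$\frac{E\check k^0-k_0}{E\tilde k-k_0}\to0,\qquad\frac{E|\check k^0-E\check k^0|^q}{E|\tilde k-E\tilde k|^q}\to0.$$

*Both numerators tend to zero faster than any power of $1/n$.*

*Proof.* We have $a_n^2=o(n)$ and $\lambda_n+\log n=o(a_n^2)$. Thus $\theta\in\Theta(a_n)$ for large $n$, and Theorem 1 and (8) give

$$P(\check k^0\ne k_0)\le\exp\{-(1+o(1))a_n^2/8\}.$$

Each numerator is at most $(2n)^q$ times this probability in absolute value. This proves the last assertion. It also shows that the numerators are $o(\psi_n)$, where $\psi_n=\bar\Phi(\sqrt{\lambda_n})$.

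For every integer $m$ we have $P(\tilde k\ne m)\ge\psi_n$. Indeed, if $0\le m<K$, then $z_{m+1}^2>\lambda_n$ implies $\tilde k\ne m$. Also $z_K^2<\lambda_n$ implies $\tilde k\ne K$, and this event has probability greater than $1/2$. Taking $m=\langle E\tilde k\rangle$ gives $E|\tilde k-E\tilde k|^q\ge2^{-q}\psi_n$.

Finally, $\tilde k<k_0$ implies $z_{k_0}^2\le\lambda_nk_0$. Hence

$$\begin{aligned}E\tilde k-k_0&\ge P(\tilde k\ne k_0)-(k_0+1)P(\tilde k<k_0)\\&\ge\psi_n-(k_0+1)\bar\Phi\big(\sqrt{\delta n}-\sqrt{\lambda_nk_0}\big)=(1-o(1))\psi_n.\qquad\square\end{aligned}$$

## 5. CONCLUSION

For normal errors with known variance, we found the asymptotic minimax risk of estimating the model dimension under C1 and C2, for every loss $|T-k_0|^p$ with $p\ge1$. When $\delta$ is known and $\sqrt{\delta n}-\sqrt{2\log K}\to\infty$, the shrinkage estimator $\check k$ attains it. For fixed $\delta$ and $K\to\infty$, functions of the FPE estimator miss the optimal exponential rate of the mean-squared error, and backward testing misses the optimal constant. When $\delta$ is fixed but unknown, exponential rates cannot be guaranteed. At any fixed $k_0<K$, however, the bias and central moments of $\check k^0$ are still negligible compared with those of the FPE estimator.
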